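# The Number of Bounded Experiments That Cancel the Omitted Variable Bias of White Gaussian Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—Jones, Dahleh and Hosoi showed that the omitted variable bias in the least squares estimate of $r$ impulse response parameters can be cancelled exactly by appending runs, using $T(T-1)/2$ of them for one record of length $T$. We ask how many are needed. If the new inputs are unrestricted, the worst case over all data sets of $n$ runs is exactly $\min\{n+1,r,T-r\}$. Our main result concerns new inputs confined to $[-1,1]$ and $n$ recorded runs of white Gaussian input with variance $\sigma^2\le1$. Assuming $r=o(T)$ and $\sigma^4n\ge r\ln^{25}T$, we determine the minimum up to a factor $1+o(1)$, with probability tending to one as $T\to\infty$. It is $\sigma^2\sqrt{2n\ln T}$ for $r\le2$, it is $2\sigma^2\sqrt{n\ln T}$ for $3\le r=o(\ln T)$, and it is $\sigma^2\sqrt{\pi nr/2}$ for $r/\ln T\to\infty$. One formula covers all $r\ge2$, including the transition.**

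***Index Terms*—System Identification, Input Design, Omitted Variable Bias, Complementary Sequences**

## I. Introduction

A linear system is often identified by fitting the first few terms of its impulse response. The remaining terms leak into the estimate through the empirical correlations of the input. This error is present even without measurement noise. For white inputs it is usually bounded as an extra noise term [2].

Jones, Dahleh and Hosoi [1] observed that it can be removed altogether. The correlations are known, so one can run the system again with inputs chosen to cancel them. Their Proposition IV.7 spends one new run on each pair of time indices. Since runs are costly and actuators saturate, it is natural to ask for the least number of bounded runs that will do.

For $r=1$, the task is to extend the data to a complementary set of sequences [3], [4]. The size of such a set limits the spectral peaks of its members, and there are algebraic constructions of sets that contain a given sequence [5], [6] or have a given length [7]. For $r\ge2$ a rectangular matrix must be cancelled as well. Writing a random square matrix as a combination of bounded rank one matrices is studied in [8]. In input design, amplitude limits have been handled by semidefinite relaxation and rounding, at the loss of a constant factor [9]. We know of no earlier result that balances a data set exactly with a number of bounded runs sublinear in $n$.

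We show that for white Gaussian data, under Assumption 1 below, the least number is $(1+o(1))\sigma^2\sqrt n\,\gamma$. Here $\gamma$ is defined in (4) and satisfies

$$\gamma\sim\begin{cases}\sqrt{2\ln T}, & r\in\{1,2\},\\ 2\sqrt{\ln T}, & 3\le r=o(\ln T),\\ \sqrt{\pi r/2}, & r/\ln T\to\infty.\end{cases}\tag{1}$$

To first order, the second parameter is free and the third costs a factor $\sqrt2$. Further parameters are free again until $r$ is comparable to $\ln T$. The factor $\sqrt2$ is Szarek's constant in the Khintchine inequality [10].

The proof borrows Krivine's rounding [11] and Maurey's sampling argument [12]. Lemma IV.9 localizes a random Toeplitz matrix in frequency, as Sen and Virág do [13], using a version of the IMS formula [14].

Section II fixes notation and Section III formulates the problem. Section IV proves the lower bounds and the matching constructions, and Section V concludes.

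## II. Notation and Preliminaries

A *run* is an input $u=(u_0,\dots,u_{T-1})$ applied to a scalar linear time invariant system at rest. As in [1], the outputs are
$$Y=U_rG_r+Z_r\delta_r+E.$$
Here $[U_r\ Z_r]$ is the lower triangular Toeplitz matrix with first column $u$, and $G_r$ holds the first $r$ impulse response parameters, with $1\le r<T$.

Put $L=\ln T$, $d=r-1$ and $N=T-d$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\|\cdot\|_\infty$ for the supremum on the unit circle. Always $|z|=1$. Limits are taken as $T\to\infty$, and "whp" means with probability tending to one. Constants $C$ are absolute. Constants $\kappa>0$ and those in $O(\cdot)$ may depend on the fixed parameter $\varepsilon$ introduced later.

For an $N\times N$ matrix $W$, indexed from zero, let $\Delta(W)_k=\sum_sW_{s,s+k}$ for $1\le k<N$. For $c\in\mathbb R^{N-1}$, let $\hat c(\omega)=2\sum_kc_k\cos k\omega$. We use the following standard facts.

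- **Fejér–Riesz [15].** If $\lambda+\hat c\ge0$, there is $h\in\mathbb R^N$ with $\Delta(hh^\top)=c$ and $|h|^2=\lambda$.
- **Polynomials [15].** The supremum of a polynomial with $\ell$ consecutive frequencies is at most twice its maximum on $8\ell$ equally spaced points. All union bounds over $z$ use this grid. Keeping only a block of consecutive coefficients increases the supremum by a factor at most $C\ln2\ell$.
- **Toeplitz matrices.** A submatrix of a Toeplitz matrix has norm at most the supremum of the symbol. Its rows and columns have length at most the $L^2$ norm of the symbol.
- **Gaussian concentration [16].** An $a$-Lipschitz function of a standard Gaussian vector deviates from its mean by $t$ with probability at most $2e^{-t^2/2a^2}$. The expected maximum of $k$ such functions exceeds their largest mean by at most $a\sqrt{2\ln k}$. The singular values of a standard Gaussian $n\times d$ matrix, $n\ge d$, lie within $\sqrt d+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$.
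- **Hanson–Wright [17].** If $x$ has independent standard Gaussian or uniform $\pm1$ entries, then
$$\mathbb P(|x^\top Fx-\operatorname{tr}F|>t)\le2\exp\left(-C^{-1}\min\{t^2/\|F\|_F^2,\ t/\|F\|\}\right).$$

## III. Motivation and Problem Formulation

The omitted variable bias of pooled least squares is $(\sum U_r^\top U_r)^{-1}\sum U_r^\top Z_r\delta_r$, with sums over runs. It vanishes for every system exactly when $\sum U_r^\top Z_r=0$. We then call the runs *balanced*. If the inputs are independent of the mean zero noise, balance makes the estimate unbiased conditionally on the inputs.

Split a run as $u=(h,b)$, with *head* $h\in\mathbb R^N$ and *tail* $b\in\mathbb R^d$. Define
$$\Phi(u)=(c,B),\qquad c=\Delta(hh^\top),\qquad B_s=h_sb\quad(0\le s\le N-2),$$
where $B_s$ denotes row $s$ of $B$.

**Lemma III.1.** *A collection of runs is balanced if and only if $\sum\Phi(u)=0$.*

*Proof.* The entries of $\sum U_r^\top Z_r$ are $P_{ij}=\sum_u\sum_{t=j}^{T-1}u_{t-i}u_{t-j}$ for $0\le i<r\le j<T$. The row $i=r-1$ is the pooled vector $c$. Set $P_{iT}=0$. For $i\le r-2$ we have
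$$P_{ij}-P_{i+1,j+1}=\sum_uu_{T-1-i}u_{T-1-j},$$
and these are the entries of the pooled matrix $B$. □

For a pair $\Psi=(c,B)$, let $m(\Psi)$ be the least number of runs in $[-1,1]^T$ with $\sum\Phi(u)=\Psi$. This function is subadditive. We want to determine
$$m_*=m\Big(-\sum_{\text{recorded}}\Phi(u)\Big).$$

A bounded run has $\hat c(\omega)=|\sum_sh_se^{is\omega}|^2-|h|^2\ge-N$. The pooled vector $c$ of the recorded data therefore satisfies
$$m_*\ge\max_\omega\hat c(\omega)/N.\tag2$$
A persistent peak in the input spectrum thus forces order $n$ new runs. White data is the natural case in which to hope for fewer.

### A. White Gaussian Data

**Assumption 1.** The $n$ recorded runs have independent $\mathcal N(0,\sigma^2)$ entries. The parameters may depend on $T$, and satisfy $\sigma\le1$, $r=o(T)$ and $\sigma^4n\ge rL^{25}$.

Divide the recorded runs by $\sigma$. Let the heads be the columns of an $N\times n$ matrix and the tails the rows of an $n\times d$ matrix $V$. Multiply the first matrix on the right by an orthogonal matrix that depends only on $V$ and begins with the columns $V(V^\top V)^{-1/2}$. The result $[\Gamma\ X]$ is again standard Gaussian, and
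$$\sum_{\text{recorded}}\Phi(u)=\sigma^2\Big(\Delta(XX^\top+\Gamma\Gamma^\top),\ \Gamma(V^\top V)^{1/2}\Big).\tag3$$
Here and below, the last row of $\Gamma$ is discarded in the second component. We call the rows of $\Gamma$ $g_s\in\mathbb R^d$. Whp,
$$\|(V^\top V)^{1/2}-\sqrt nI\|\le\sqrt d+\sqrt L=o(\sqrt n).$$

## IV. The Cost of Bias Elimination

The rows of $B$ cannot be cancelled independently, because they all use the same tails.

**Example IV.1.** *Let $r=3$, and suppose $B$ has the rows $(k,k)$ and $(k,-k)$ for a positive integer $k$. Either row alone is cancelled by $k$ bounded runs. Cancelling both requires $\sum|b_1+b_2|\ge2k$ and $\sum|b_1-b_2|\ge2k$. Since $|b_1+b_2|+|b_1-b_2|\le2$, at least $2k$ runs are needed.*

### A. Inputs of Unrestricted Size

Without an amplitude limit, the obstruction is one of rank.

**Proposition IV.2.** *Any $n\ge1$ runs can be balanced by at most $\min\{n+1,r,T-r\}$ further runs in $\mathbb R^T$. For every $n,r,T$, some data set needs this many.*

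*Proof.* Put $p=T-r$, and write heads as $(a,\alpha)$ with $a\in\mathbb R^p$ and $\alpha\in\mathbb R$. Then $B=\sum ab^\top$ has rank at most $k=\min\{n,d\}$. So $k$ runs cancel $B$. By Fejér–Riesz, one more run with zero tail cancels the resulting $c$.

Alternatively, for each $0\le s<p$, let $a$ be the $s$th unit vector, $\alpha=-c_{p-s}$ and $b=-B_s$. These $p$ runs also balance the data.

If $k\ge p$, data with $\operatorname{rank}B=p$ needs $p$ runs. If $k=0$, any unbalanced data needs one. If $0<k<p$, choose data with $\operatorname{rank}B=k$ in which the entries of every $a$ sum to zero. If $k$ new runs cancel $B$, their vectors $a$ lie in its column space and also sum to zero. Every run then contributes $\alpha^2-|h|^2=-|a|^2$ to $\hat c(0)$. The total is negative, so $k+1$ runs are needed. □

For a single record, the $T(T-1)/2$ runs of [1] can thus be replaced by two.

### B. A Lower Bound for Bounded Inputs

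Let $b$ be uniform on $\{\pm1\}^d$, and define
$$\mathcal Z=\{\mathbb E[f(b)b]\ :\ f:\{\pm1\}^d\to[-1,1]\}.$$
This convex body has support function $\mathbb E|\langle\theta,b\rangle|$, which lies between $|\theta|/\sqrt2$ and $|\theta|$ by Szarek's inequality [10]. The norm with unit ball $\mathcal Z$ therefore satisfies $|v|\le\|v\|_{\mathcal Z}\le\sqrt2|v|$. For $T$ independent standard Gaussian vectors $g_s\in\mathbb R^d$, define
$$\gamma=\mathbb E\max_s\|g_s\|_{\mathcal Z}\quad(r\ge2),\qquad\gamma=\sqrt{2L}\quad(r=1).\tag4$$

We need some auxiliary quantities. Let $\Lambda(t)=(t^2-1)/2-\ln t$, and let $\rho>1$ solve $d\Lambda(\rho)=L$. For standard Gaussian $g$, put
$$\zeta=\sqrt d\ \mathbb E\big\|g/|g|\big\|_{\mathcal Z},\qquad\mu_0=\zeta\rho.$$
For $d=0$, put $\zeta=0$ and $\mu_0=\sqrt{2L}$. Then $\zeta^2\ge d$, $\zeta\ge\mathbb E\|g\|_{\mathcal Z}$ and $\mu_0^2\ge\max\{\zeta^2,2L\}$.

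**Lemma IV.3.** *We have $(1-o(1))\mu_0\le\gamma\le\sqrt{2d}+2\sqrt L$, and (1) holds.*

*Proof.* Assume $d\ge1$. The upper bound follows from Gaussian concentration.

Fix $\varepsilon\in(0,1)$ and let $t=\max\{1,(1-\varepsilon)\rho\}$. Convexity gives $d\Lambda(t)\le(1-\varepsilon)L$. On the ball of radius $t\sqrt d$, the density of $g$ is at least $e^{-d\Lambda(t)}$ times that of $tg$. Hence
$$\mathbb P\big(|g|\ge(1-\varepsilon)t\sqrt d\big)\ge T^{\varepsilon-1}\,\mathbb P\big(1-\varepsilon\le|g|/\sqrt d\le1\big)\ge\kappa T^{\varepsilon-1}.$$
So whp the longest $g_s$ has length at least $(1-\varepsilon)^2\rho\sqrt d$. Its direction is uniform and independent of its length, which proves the lower bound.

For $d=1$ the norm is the absolute value, so $\gamma\sim\sqrt{2L}$. For $d\ge2$, the vector $\theta=(1,1,0,\dots,0)$ has $\mathbb E|\langle\theta,b\rangle|=1$. Thus $\|g\|_{\mathcal Z}\ge\langle\theta,g\rangle$ and $\gamma\ge(2-o(1))\sqrt L$. This matches the upper bound when $d=o(L)$.

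In general $\gamma=\mathbb E\|g\|_{\mathcal Z}+O(\sqrt L)$, so it remains to show that $\mathbb E\|g\|_{\mathcal Z}\sim\sqrt{\pi d/2}$ as $d\to\infty$. From $|g|^2\le\|g\|_{\mathcal Z}\,\mathbb E_b|\langle g,b\rangle|$ and Cauchy–Schwarz,
$$(\mathbb E|g|)^2\le\sqrt{2d/\pi}\ \mathbb E\|g\|_{\mathcal Z}.$$
Conversely, $v=\mathbb E_b[\operatorname{sign}(\langle g,b\rangle)b]$ lies in $\mathcal Z$. With $b'$ an independent copy of $b$,
$$\mathbb E\langle v,g\rangle=\sqrt{2d/\pi},\qquad\mathbb E|v|^2=\tfrac2\pi\mathbb E\big[\langle b,b'\rangle\arcsin(\langle b,b'\rangle/d)\big]=\tfrac2\pi+O(1/d).$$
Hence $\mathbb E|g-\sqrt{\pi d/2}\,v|^2=O(1)$, and $\mathbb E\|g\|_{\mathcal Z}\le\sqrt{\pi d/2}+O(1)$. □

The designer may adapt the tails to the data. The next proof shows that this gains nothing to first order, because the large rows of $B$ point in too many directions.

**Proposition IV.4.** *Under Assumption 1, whp $m_*\ge(1-o(1))\sigma^2\sqrt n\,\gamma$.*

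*Proof.* Let $r=1$. At the Fourier frequencies in $(0,\pi)$, the quantities $\sum_u|\sum_tu_te^{it\omega}|^2/(\sigma^2T)$ are independent sums of $n$ unit exponentials. By Cramér's theorem [18], their upper tails are asymptotically normal up to $o(n^{1/6})$ standard deviations. Their maximum is therefore $n+(1+o(1))\sqrt{2nL}$ whp. Also $\sum_u|u|^2/(\sigma^2T)=n+o(\sqrt n)$ whp. Now apply (2).

Let $r\ge2$, fix $\varepsilon>0$, and put $\mathcal S=\{s\le N-2:\|g_s\|_{\mathcal Z}\ge(1-\varepsilon)\gamma\}$. Form $k=\lceil d\min\{L,\sqrt{T/d}\}\rceil$ disjoint groups of $\lfloor(N-1)/k\rfloor$ rows. At most $4k$ groups of this size cover $T$ indices. So the expected maximum of $\|g_s\|_{\mathcal Z}$ over a group is at least $\gamma-2\sqrt{\ln4k}=(1-o(1))\gamma$. By concentration, each group meets $\mathcal S$ with probability $1-o(1)$. Thus whp $|\mathcal S|\ge k/2$, and $k/d\to\infty$.

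Let $\theta_s$ be the gradient of $\|\cdot\|_{\mathcal Z}$ at $g_s$, which exists almost surely. It satisfies
$$\langle\theta_s,g_s\rangle=\|g_s\|_{\mathcal Z},\qquad\mathbb E_b|\langle\theta_s,b\rangle|=1,\qquad|\theta_s|\le\sqrt2.$$
Given $\mathcal S$, the $\theta_s$ with $s\in\mathcal S$ are independent, and their law is invariant under sign changes of coordinates. For each fixed $b\in\{\pm1\}^d$, the variables $|\langle\theta_s,b\rangle|$ therefore have mean one and are uniformly sub-Gaussian. A union bound over the $2^d$ vertices and convexity give, whp,
$$\max_{b\in[-1,1]^d}\ \sum_{s\in\mathcal S}|\langle\theta_s,b\rangle|\le(1+o(1))|\mathcal S|.$$
This bounds the change that one bounded run can make to $\sum_{s\in\mathcal S}\langle\theta_s,B_s\rangle$. By (3), the recorded value of that sum is at least $(1-\varepsilon-o(1))\sigma^2\sqrt n\,\gamma|\mathcal S|$. □

### C. From Averages to Exact Cancellation

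We next show that it is enough to cancel the bias in expectation. In this subsection $r$ is arbitrary and $T$ is large. Define the norms
$$\nu(c)=\min\{\|W\|:W=W^\top,\ \Delta(W)=c\},$$
$$\|(c,B)\|_\circ=\nu(c)+\max_{J,z}|J|^{-1/2}\Big|\sum_{s\in J}z^sB_s\Big|,$$
where $J$ ranges over intervals of indices. For $\ell=1,2,4,\dots$ below $N$, define the *window*
$$c^{(\ell)}(z)=\ell^{-1}\sum_{k:\ \ell\le N-k<2\ell}c_kz^k.$$
Let $J_\ell$ and $J'_\ell$ be the first and the last $\min\{2\ell,N\}$ indices of the head.

**Lemma IV.5.**

*(a) $\nu(c)\le C\max_\ell\|c^{(\ell)}\|_\infty$.*

*(b) For any $W$, $\ \|\Delta(W)^{(\ell)}\|_\infty\le CL\ell^{-1}\max_z\big|\sum_{s\in J_\ell,\,t\in J'_\ell}W_{st}z^{t-s}\big|$.*

*(c) If $W=W^\top$ is supported on $k$ consecutive indices, then $\nu(\Delta(W))\le\|W\|/\lfloor N/k\rfloor$.*

*Proof.* For (a), spread each $c_k$ in window $\ell$ evenly over the entries $(s,s+k)$ with $\lfloor\ell/4\rfloor\le s<\lceil\ell/2\rceil$. These entries lie in the columns $t$ with $\lfloor\ell/2\rfloor\le N-1-t<2\ell$. On these rows and columns they form a Toeplitz block whose symbol is $c^{(\ell)}$ times a factor at most 4. Each row and each column meets at most two blocks. The sum $H$ of the blocks is strictly upper triangular, with $\Delta(H)=c$ and $\|H\|\le8\max_\ell\|c^{(\ell)}\|_\infty$. Take $W=H+H^\top$.

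For (b), note that $\ell\Delta(W)^{(\ell)}$ is a block of consecutive coefficients of the displayed polynomial. For (c), put $\lfloor N/k\rfloor$ scaled copies of the nonzero block along the diagonal. □

Call a run *flat* if it lies in $[-1,1]^T$ and $|\sum_{s\in J}h_sz^s|\le L\sqrt{|J|}$ for all $J$ and $z$. Call a random run $x$ *admissible* if
$$\mathbb E[\,|x|^2;\ x\text{ is not flat}\,]\le T^{-2}.$$
Mixtures of admissible runs are admissible. By a union bound, $x$ is admissible if $|x|\le T^{O(1)}$, it leaves the cube with probability at most $e^{-\kappa L^2}$, and the sums $|J|^{-1/2}\sum_Jh_sz^s$ are uniformly sub-Gaussian.

**Lemma IV.6.**

*(a) If $\nu(c)\le1/8$, then $(c,0)=\mathbb E\Phi(x)$ for some admissible $x$.*

*(b) If $x$ is admissible and $k\ge1$, there are $x_1,\dots,x_k\in[-1,1]^T$ with*
$$\Big\|\sum_i\Phi(x_i)-k\,\mathbb E\Phi(x)\Big\|_\circ\le L^4\sqrt{kr}+k/T.$$

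*Proof.* For (a), choose a symmetric $W$ with zero diagonal, $\Delta(W)=c$ and $\|W\|\le1/4$. Let $\Sigma=I+\sin(\pi W/2)$, with the sine taken entrywise. The operator norm is submultiplicative for entrywise products, so $\|\Sigma-I\|\le\sinh(\pi/8)<1/2$.

Take the tail zero, and let $h$ be the sign vector of a $\mathcal N(0,\Sigma)$ sample. The arcsine law gives $\mathbb Ehh^\top=I+W$. Write the sample as a sum of independent $\mathcal N(0,\Sigma-I/2)$ and $\mathcal N(0,I/2)$ vectors. Given the first, the signs are independent, and each mean is a $C$-Lipschitz odd function of the corresponding coordinate. Hoeffding's inequality and Gaussian concentration show that linear forms in $h$ with unit coefficient vector are uniformly sub-Gaussian.

For (b), replace $x$ by zero when it is not flat. Since $\|\Phi(x)\|_\circ\le2|x|^2$, this moves the mean by at most $2T^{-2}$. For a flat run, every window is bounded by $CL^3$, by Lemma IV.5(b). Every coordinate of $|J|^{-1/2}\sum_Jz^sB_s$ is bounded by $L$. Draw $k$ independent copies. Hoeffding's inequality, a union bound and Lemma IV.5(a) bound the deviation by $CL^{7/2}\sqrt{kr}$ with positive probability. □

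**Proposition IV.7.** *Every pair $\Psi$ satisfies $m(\Psi)\le CL\|\Psi\|_\circ+CrL^{12}$.*

*Proof.* First suppose $\|(c,B)\|_\circ\le1$. The run with uniform tail $b\in\{\pm1\}^d$ and head $(Bb/L,0)$ is admissible. It has $L\,\mathbb E\Phi=(\Delta(BB^\top)/L,\ B)$, with $BB^\top$ padded by zeros. The first component has $\nu\le C$ by Lemma IV.5(a,b). Mixing this run with one from Lemma IV.6(a) and with the zero run gives $(c,B)=CL\,\mathbb E\Phi(x)$ for an admissible $x$.

Now let $\|\Psi\|_\circ\le a$. Put $k=\lceil rL^{11}\rceil$ and $w=CLa/k$, so that $\Psi=wk\,\mathbb E\Phi(x)$ with $x$ admissible. Take the runs of Lemma IV.6(b), and use $\lceil w\rceil$ copies of each, scaled by $\sqrt{w/\lceil w\rceil}$. The remainder has norm at most
$$CLa\big(L^4\sqrt{r/k}+1/T\big)\le a/2.$$
Repeat with $a$ halved until $a\le T^{-2}$. The costs of the rounds with $w\ge1$ are bounded by a geometric series with sum $CL\|\Psi\|_\circ$. There are $O(L)$ other rounds, each costing $k$.

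Let $(c,B)$ be the last remainder. Produce $B$ with $d$ runs whose heads are its columns, padded by a zero, and whose tails are the unit vectors. This leaves a pair $(c',0)$ with $|\hat c'|\le2Na+Na^2\le1$. Fejér–Riesz produces it with one run of Euclidean length one. □

### D. An Asymptotically Optimal Design

Adopt Assumption 1. Fix $\varepsilon\in(0,1/2)$ and put
$$\eta=\varepsilon/10,\qquad\mu=(1+\varepsilon)\gamma,\qquad M=\sigma^2\sqrt n\,\mu,\qquad\tau=1-\zeta^2/\mu^2-\eta.$$
For large $T$, Lemma IV.3 gives $\mu^2\ge(1+\varepsilon)\mu_0^2$, and hence $\tau\ge\varepsilon/2$. It also gives $\mu^2=o(n)$ and $rL^{12}=o(M)$.

For admissible $x$ and bounded $\alpha\ge0$, take $\lceil\alpha M\rceil$ runs from Lemma IV.6(b), rescale them, and correct the error with Proposition IV.7. Together with Lemma IV.6(a), this yields
$$m\big(\alpha M\,\mathbb E\Phi(x)\big)\le(\alpha+o(1))M,\qquad m(Mc,0)\le(8\nu(c)+o(1))M,\tag5$$
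the second bound holding when $\nu(c)$ is bounded.

We will build one random run that does nearly all the work. Its tail $b$ is uniform on $\{\pm1\}^d$. The conditional mean of its head cancels $B$, and the fluctuations about that mean are filtered to cancel $c$.

For $v\in\mathcal Z$, let $\psi_v$ be the unique function of least $L^2$ norm with $|\psi_v|\le1$ and $\mathbb E[\psi_v(b)b]=v$. For other $v$, set $\psi_v=0$. Uniqueness shows that $\psi_v(b)$ is odd in $v$ and in $b$. It is also unchanged when the same signed permutation acts on both. Moreover $\|\psi_v\|_{L^2}\le\|v\|_{\mathcal Z}$.

Take $v=-g_s/((1-\eta)\mu)$, and obtain $f_s$ from $\psi_v$ by multiplying each Walsh coefficient of degree $k$ by $(1-\eta)^k$. This operation averages over random sign flips, so $|f_s|\le1$. Also $\|f_s\|_{L^2}\le\|g_s\|_{\mathcal Z}/\mu$. Let $q_s$ be the part of $f_s$ of degree at least three, and put $R_{st}=\mathbb E_b[q_sq_t]$. Whp all the vectors $v$ lie in $\mathcal Z$, by concentration, and then
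$$\mathbb E_b[f_sb]=-g_s/\mu,\qquad\mathbb E_b[ff^\top]=\Gamma\Gamma^\top/\mu^2+R.\tag6$$
For $d=0$, all these functions are zero.

**Lemma IV.8.** *Whp $\nu(\Delta(R))=o(1)$.*

*Proof.* We first show that $\beta^2=\mathbb ER_{01}^2$ is at most $L^{-5/2}$.

Suppose $d>L^{0.9}$. By symmetry, the Walsh coefficients of $q_s$ are uncorrelated. Those of degree $k$ have second moment at most $\min\{\binom dk^{-1},(1-\eta)^{2k}\}$. The second moments sum to at most one, and $\beta^2$ is the sum of their squares. Only degrees $k\ge3$ occur, so $\beta^2=O(d^{-3})$.

Suppose $d\le L^{0.9}$. Then $|v|^2\le L^{-0.05}$ except with probability $e^{-\kappa L^{0.9}}$. Clipping $\langle v,b\rangle$ to $[-1/2,1/2]$ changes it by at most $Ce^{-\kappa/|v|^2}$ in $L^2$. Its linear coefficients can be restored by adding a function whose supremum is at most $\sqrt2$ times this error. The result is a competitor for $\psi_v$. By minimality and Pythagoras, $\|q_s\|_{L^2}\le Ce^{-\kappa/|v|^2}$, and the claim follows.

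The $q_s$ are independent and symmetric, so we may multiply them by independent signs. Apply Hanson–Wright to these signs. Whp, for all $\ell$,
$$\|\Delta(R)^{(\ell)}\|_\infty\le C\ln(\ell L)\,\chi_\ell,\qquad\chi_\ell^2=\ell^{-2}\sum R_{st}^2,$$
where the sum is over the at most $2\ell^2$ pairs in window $\ell$. We have $\mathbb E\chi_\ell^2\le2\beta^2$. Each pair shares an index with at most $4\ell$ others, so $\operatorname{Var}\chi_\ell^2\le C/\ell$.

By Markov's inequality, whp $\chi_\ell\le1/L$ for all $\ell\le L^{12}$. By Chebyshev's inequality, whp $\chi_\ell^2\le2\beta^2+\ell^{-1/4}$ for all larger $\ell$. Lemma IV.5(a) now gives $\nu(\Delta(R))=O(L^{-1/4})$. □

By (3) and (6), the fluctuations must essentially cancel
$$e=\Delta(S),\qquad S=\frac{XX^\top}{\mu\sqrt n}+\frac{\Gamma\Gamma^\top}{\mu^2}.$$
Since $\max\{d,L\}\le\mu^2\le n$, Hanson–Wright gives, for every real $F$ of trace zero,
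$$\mathbb P\big(|\langle F,S\rangle|>t\|F\|_F\big)\le2\exp\big(-L\min\{t,t^2\}/C\big).\tag7$$

Let $\ell_0$ be the largest power of two not exceeding $\varepsilon^2N$. Set $w_k=e_k/(N-k)$ for $1\le k\le N-\ell_0$, and $w_k=0$ otherwise. Let $W=(w_{|s-t|})$ be the corresponding $N\times N$ Toeplitz matrix. Let $H$ be the sum of the blocks from the proof of Lemma IV.5(a) for the windows $e^{(\ell)}$ with $\ell<\ell_0$. Then $e=\Delta(W+H)$. By (7), whp
$$\|\hat w\|_\infty=O(1),\qquad\max_\ell\|e^{(\ell)}\|_\infty\le C.$$

The fluctuations will have variance at least about $1-\zeta^2/\mu^2$ at most indices. The next lemma says that this is enough to absorb $W$.

**Lemma IV.9.** *Whp $W\preceq(\tau+\eta/2)I$.*

*Proof. Step 1: a sharp tail bound.* Let $F$ be real symmetric with trace zero, $\|F\|\le1/2$ and $\|F\|_F^2\le1/2$. For standard Gaussian $h$ and $0\le t<1$,
$$\ln\mathbb Ee^{th^\top Fh}=\sum_{k\ge2}\frac{t^k}{2k}\operatorname{tr}\big((2F)^k\big)\le-\ln(1-t)-t=:\varphi(t).$$
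Take $\lambda=1-\zeta/\mu_0$. If $d=0$, omit the terms containing $d$ or $\zeta$ below. Then
$$\ln\mathbb Ee^{\lambda\mu^2\langle F,S\rangle}\le n\varphi(\lambda\mu/\sqrt n)+d\varphi(\lambda)\le(1+\eta)\lambda^2\mu^2/2+\zeta^2\varphi(\lambda).$$
Markov's inequality and $(1-3\eta)(1+\varepsilon)\ge1+\varepsilon/2$ give
$$\begin{aligned}-\ln\mathbb P(\langle F,S\rangle>\tau)&\ge(1-3\eta)\mu^2(\lambda-\lambda^2/2)+\zeta^2\ln(1-\lambda)\\&\ge(1+\varepsilon/2)\Big[\tfrac12(\mu_0^2-\zeta^2)-\zeta^2\ln(\mu_0/\zeta)\Big]\\&\ge(1+\varepsilon/2)L.\end{aligned}$$
In the last step, the bracket equals $\zeta^2\Lambda(\rho)\ge L$ for $d\ge1$, and equals $L$ for $d=0$.

*Step 2: reduction to $O(N)$ vectors.* For finitely supported $v:\mathbb Z\to\mathbb C$, put $Q(v)=\sum w_{|s-t|}\bar v_sv_t$. This is the integral of $\hat w$ against the squared modulus of the Fourier transform of $v$. So the form $Q$ has norm $O(1)$.

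Fix a small $\alpha>0$. Let $\phi$ be a unit vector of triangular shape supported on $[0,\alpha N]$. Its first difference satisfies $|\nabla\phi|=O(1/N)$. For a unit vector $v$ supported on $[0,N)$, define
$$y_j=N^{-1/2}(e^{-i\omega_jt}v_t)*\phi,\qquad\omega_j=2\pi j/N,\quad0\le j<N.$$
For a vector supported on $N$ consecutive points, the squared modulus of its Fourier transform, averaged over the shifts $\omega_j$, equals its squared length. Applying this to $\phi$ and $\nabla\phi$ gives
$$Q(v)=\sum_jQ(e^{i\omega_jt}y_j),\qquad\sum_j|y_j|^2=1,\qquad\sum_j|\nabla y_j|^2=O(N^{-2}).$$

For a large constant $A$, the indices with $|\nabla y_j|>A|y_j|/N$ therefore contribute at most $\eta/8$ to $Q(v)$. Divide $[0,(1+\alpha)N)$ into $k$ nearly equal blocks. For every other nonzero $y_j$, the Poincaré inequality puts $y_j/|y_j|$ within $CA/k$ of its block average.

Take $k$ a large constant, and let $\mathcal Y$ be a sufficiently fine net of the unit ball of step functions on these blocks. Its size is $O(1)$, and passing to the net changes the values of $Q$ on these unit vectors by at most $\eta/8$. It now suffices to show that whp
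$$Q(e^{i\omega_jt}y)\le\tau+\eta/8\quad\text{for all }j\text{ and all }y\in\mathcal Y.\tag8$$

*Step 3: proof of (8).* Fix $\omega=\omega_j$ and $y\in\mathcal Y$. Put $a_k=(N-|k|)^{-1}\sum_t\bar y_ty_{t+k}$ for $1\le|k|\le N-\ell_0$, and $a_k=0$ otherwise. Let $F_+$ be the Hermitian $N\times N$ matrix with entries $e^{i\omega(t-s)}a_{t-s}$. Then
$$Q(e^{i\omega t}y)=\langle F,S\rangle,\qquad F=(F_++\bar F_+)/2.$$
Cauchy–Schwarz gives $(N-k)^2|a_k|^2\le(N+\alpha N-k)\sum_t|y_t|^2|y_{t+k}|^2$ for $k>0$. Summing over $k$,
$$\|F_+\|_F^2\le1+\alpha N/\ell_0\le1+2\alpha/\varepsilon^2.$$

The vector $y$ has maximum and total variation $O(N^{-1/2})$, so $(a_k)$ has maximum and total variation $O(1/N)$. Summation by parts shows that each entry of $F_+\bar F_+$ is $O(N^{-2}/|\sin\omega|)$.

Suppose $N|\sin\omega|>L$. Then $F_+\bar F_+$ has norm and trace $o(1)$. Consequently
$$\|F\|_F^2\le\|F_+\|_F^2/2+o(1),\qquad\|F\|\le\|F_+\|_F/2+o(1).$$
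The second bound holds because $(2F)^k=F_+^k+\bar F_+^k+o(1)$ for every fixed $k$. If $\alpha$ is small enough, Step 1 applies to $F/(1+\eta/8)$. The total failure probability is $O(N)T^{-1-\varepsilon/2}$.

There are $O(L)$ other frequencies. By (7), each fails with probability $O(T^{-\kappa})$. □

We can now assemble the design.

**Theorem IV.10.** *Under Assumption 1, $m_*/(\sigma^2\sqrt n\,\gamma)\to1$ in probability, where $\gamma$ is given by (4) and satisfies (1).*

*Proof.* By Lemma IV.3 and Proposition IV.4, it suffices to prove that whp $m_*\le(1+C\varepsilon)M$.

*The target.* Whp $|\sum_{s\in J}z^sg_s|\le C\sqrt{(r+L)|J|}$ for all $J$ and $z$. By (3) and Lemma IV.5(a,b), the pair to be produced differs from
$$M\Psi_0,\qquad\Psi_0=-\big(\Delta(XX^\top)/(\mu\sqrt n),\ \Gamma/\mu\big),$$
by at most $CL(r+L)$ in $\|\cdot\|_\circ$. By Proposition IV.7, that difference costs $o(M)$ runs.

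*Separating the peaks.* Split each of the symbols $\hat w$ and $e^{(\ell)}$, $\ell<\ell_0$, into its part where the modulus exceeds $\eta/4$ and the rest. Keeping the same rows and columns in every block, this gives real decompositions $W=W_1+W_2$ and $H=H_1+H_2$. By (7) and Markov's inequality, whp all the first parts have $L^2$ norm $O(T^{-\kappa})$. The rows and columns of $W_1$ and $H_1$ therefore have length $O(T^{-\kappa})$. Moreover,
$$\|W_2\|+\|H_2\|\le C\eta,\qquad\|H_1\|\le C,\qquad\|W_1\|=O(1),\qquad W_1\preceq(\tau+3\eta/4)I.$$

*Removing large rows.* Call $s$ *good* if $\|g_s\|_{\mathcal Z}\le\zeta+\eta\mu/12$. Each index fails to be good with probability $O(T^{-\kappa})$. By Markov's inequality, whp such indices make up at most a fraction $L^{-4}$ of every $J_\ell$ and $J'_\ell$. Let $P$ be the projection onto the good indices. Since $W_1-PW_1P=(I-P)W_1+PW_1(I-P)$, Lemma IV.5(a,b) gives
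$$\nu(\Delta(W_1-PW_1P))=O(1/L).$$

*The main run.* Given the uniform tail $b$, draw independent signs $y_s$ with means $f_s(b)$, and put $\xi=y-f(b)$. Then $\xi$ is uncorrelated with every function of $b$, and $D=\mathbb E\xi\xi^\top$ is diagonal. For good $s$,
$$D_{ss}\ge1-\|g_s\|_{\mathcal Z}^2/\mu^2\ge\tau+3\eta/4.$$
We may therefore define $K$ on the good indices by
$$I+K=D^{1/2}\big(I-D^{-1/2}W_1D^{-1/2}\big)^{1/2}D^{-1/2},$$
with all matrices restricted to those indices, and set $K=0$ elsewhere. Then
$$(I+K)D(I+K)^\top=D-PW_1P.$$
Since $|\sqrt{1-t}-1|\le|t|$ for $t\le1$, we have $\|K\|=O(1)$, and the rows of $K$ have length $O(T^{-\kappa})$.

Let $x=(y+K\xi,\ b)$. We check that $x/(1+\eta)$ is admissible. By Hoeffding's inequality given $b$, every entry of $K\xi$ is at most $\eta$ in modulus, except with probability $e^{-T^\kappa}$. The normalized interval sums of $(I+K)\xi$ are uniformly sub-Gaussian.

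It remains to bound the interval sums of $f(b)$. For fixed $b$, the $f_s(b)$ are independent, symmetric and bounded functions of the data. By Hoeffding's and Markov's inequalities, whp the data is such that $|\sum_Jf_s(b)z^s|\le L\sqrt{|J|}/2$ for all $J$ and $z$, outside a fraction $e^{-\kappa L^2}$ of tails. This proves admissibility.

By (5), $M\,\mathbb E\Phi(x)$ costs at most $((1+\eta)^2+o(1))M$ runs. By (6),
$$\Psi_0-\mathbb E\Phi(x)=\big(-\Delta(H_1)-c',\ 0\big),$$
where
$$c'=\Delta(H_2+W_2+R+W_1-PW_1P).$$
Lemma IV.8 and the bounds above give $\nu(c')\le C\eta+o(1)$.

*The longest lags.* The matrix $H_1$ is supported on the first $\ell_0$ rows and the last $\ell_0$ columns. Let $y'$ have independent uniform signs in its first $\ell_0$ entries and zeros elsewhere. The run $x'$ with head $y'-H_1^\top y'/\varepsilon$ and zero tail is admissible, by the bounds on the norm and the columns of $H_1$. It satisfies
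$$\varepsilon\,\mathbb E\Phi(x')=(-\Delta(H_1)+c'',\ 0),\qquad c''=\Delta(H_1^\top H_1)/\varepsilon.$$
Lemma IV.5(c) gives $\nu(c'')\le C\varepsilon$.

Finally,
$$\Psi_0=\mathbb E\Phi(x)+\varepsilon\,\mathbb E\Phi(x')-(c'+c'',\ 0).$$
Applying (5) to the three terms gives $m(M\Psi_0)\le(1+C\varepsilon+o(1))M$. Since $\varepsilon$ was arbitrary, the theorem follows. □

## V. Conclusion

We have determined how far the bias elimination method of [1] can be improved in two settings. With unrestricted inputs, $\min\{n+1,r,T-r\}$ new runs always suffice and are sometimes necessary. With bounded inputs and white Gaussian data satisfying Assumption 1, the optimum is $(1+o(1))\sigma^2\sqrt n\,\gamma$, a vanishing fraction of the data already collected.

The lower bounds concern pooled least squares with runs of equal length, and do not restrict other estimators. The second result is asymptotic, and we have not optimized the exponent 25. Sharp counts for shorter records, and for bounded corrections to data generated in closed loop, remain open.

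## References

[1] D. Jones, M. A. Dahleh, and P. Hosoi, "Bias removal in system identification," preprint.

[2] S. Oymak and N. Ozay, "Non-asymptotic identification of LTI systems from a single trajectory," in *American Control Conference*, 2019.

[3] M. J. E. Golay, "Complementary series," *IRE Trans. Inf. Theory*, vol. 7, 1961.

[4] C.-C. Tseng and C. L. Liu, "Complementary sets of sequences," *IEEE Trans. Inf. Theory*, vol. 18, 1972.

[5] K. G. Paterson, "Generalized Reed–Muller codes and power control in OFDM modulation," *IEEE Trans. Inf. Theory*, vol. 46, 2000.

[6] K.-U. Schmidt, "Complementary sets, generalized Reed–Muller codes, and power control for OFDM," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[7] C. Du and Y. Jiang, "Golay complementary sequences of arbitrary length and asymptotic existence of Hadamard matrices," arXiv:2401.15381, 2024.

[8] C. E. González-Guillén, C. Lancien, C. Palazuelos, and I. Villanueva, "Random quantum correlations are generically non-classical," *Ann. Henri Poincaré*, vol. 18, 2017.

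[9] I. R. Manchester, "Input design for system identification via convex relaxation," in *IEEE Conference on Decision and Control*, 2010.

[10] S. J. Szarek, "On the best constants in the Khinchin inequality," *Studia Math.*, vol. 58, 1976.

[11] J.-L. Krivine, "Constantes de Grothendieck et fonctions de type positif sur les sphères," *Adv. Math.*, vol. 31, 1979.

[12] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, 1980–81.

[13] A. Sen and B. Virág, "The top eigenvalue of the random Toeplitz matrix and the sine kernel," *Ann. Probab.*, vol. 41, 2013.

[14] H. L. Cycon, R. G. Froese, W. Kirsch, and B. Simon, *Schrödinger Operators*. Springer, 1987.

[15] A. Zygmund, *Trigonometric Series*. Cambridge University Press, 1959; G. Szegő, *Orthogonal Polynomials*. AMS, 1939.

[16] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

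[17] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-Gaussian concentration," *Electron. Commun. Probab.*, vol. 18, 2013.

[18] V. V. Petrov, *Sums of Independent Random Variables*. Springer, 1975.
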